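\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\PX}{\mathbf{P}_{\mathbf{X}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Icx}{I_n^{cx}}
\newcommand{\Ipost}{I_n^{post}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Asymptotic validity and optimal length of the convex order interval for a probability of failure in Mat\'ern Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that an expensive deterministic function of $d\geq2$ random inputs exceeds a threshold. From a convex order inequality, Bernard and Leduc derived a Kriging credible interval for this probability and a criterion for sequential design. We prove that, with the variance estimated by maximum likelihood, their interval contains the true probability for all large numbers $n$ of evaluations. The covariance is Mat\'ern, with fixed regularity $\nu>1$ and ranges in a compact set. The input density is bounded above and below on a cube, and the function is any element of the Sobolev space $H^{\nu+d/2}$ with a regular failure boundary. The design applies their criterion to the points whose misclassification probability is at least a power of $1/n$. It includes some exploration steps, and updates the ranges a bounded number of times each time $n$ doubles. The length of the interval has exact order $n^{-1/2-\nu/(d-1)}$, which no deterministic method valid near the same function can improve. The loss in the convex order inequality is necessary: the exact posterior interval misses the true probability infinitely often for a dense set of these functions. So does the convex order interval on a quasi-uniform design.
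\end{abstract}

\section{Introduction}

A manufacturer who wants to know how often a product will miss its specifications usually relies on a numerical model $y=g(x)$. The factors $x\in\X\subset\mathbb{R}^d$ fluctuate according to a known law $\PX$, the code $g$ is deterministic, and the product fails when the response exceeds a threshold $T$. The quantity of interest is
\[
p(g)=\PX(g>T).
\]
Only $n$ runs of the code can be afforded. A decision therefore requires, besides an estimate, an interval which contains $p(g)$.

Kriging treats $g$ as a path of a Gaussian process, so that $p(g)$ becomes a random variable $S_n$ under the posterior law \cite{ABM,B12}. The quantiles of $S_n$ are expensive to compute. Bernard and Leduc \cite{BL} showed that $S_n$ is dominated in the convex order by a variable $R_n$, introduced in \cite{Oger}, which involves only the one-point posterior marginals. They deduced a cheap, conservative credible interval $\Icx$, and a Stepwise Uncertainty Reduction (SUR) criterion $J_{R_n}$, whose theoretical justification they left open. Their guarantee, like those of \cite{ABM,SR}, is a posterior probability. Likewise, the consistency theorems of \cite{BBG} for SUR strategies suppose that $g$ is drawn from the prior. In applications $g$ is fixed, the covariance is fitted to the data, and the design depends on both. Does the interval then contain $p(g)$?

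There are reasons for doubt. If $g$ lies in the reproducing kernel Hilbert space of the model, the maximum likelihood estimate of the variance is of order $1/n$. Karvonen et al.\ \cite{Kar} deduced that credible intervals for values and integrals of $g$ are too short by a factor at most of order $\sqrt n$. They noted that inflating the intervals by this factor would suffice, and questioned whether this can be statistically justified. Wang \cite{Wang} proved that the pointwise intervals can indeed be unreliable, and Bull \cite{Bull} that the same estimate can prevent sequential optimization from converging. For noisy data, the coverage of credible sets with estimated parameters is studied in \cite{SVZ}. Conformal prediction has recently been combined with Kriging for reliability analysis \cite{JCM}. Outside Kriging, \cite{BCGM} encloses $p(g)$ in an interval of optimal length $n^{-1/(d-1)}$ when a Lipschitz constant of $g$ is known, and \cite{BCG} determines the cost of approximating level sets in given smoothness classes. We know of no theorem which gives both validity and optimal length for a Kriging interval for $p(g)$, with an estimated variance and a sequential design.

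Our main result is such a theorem. Take $d\geq2$, a Mat\'ern covariance of regularity $\nu>1$, and a function $g\in H^{\nu+d/2}$ with a regular failure boundary. Use the criterion $J_{R_n}$ on the points whose misclassification probability is not negligible, together with some exploration steps. Under the conditions detailed in Sections~\ref{s2} and~\ref{s3}, we have for all large $n$
\begin{equation}\label{main}
p(g)\in\Icx\qquad\text{and}\qquad |\Icx|\asymp n^{-\frac12-\frac{\nu}{d-1}}.
\end{equation}
This holds locally uniformly in $g$, and the length is optimal among deterministic methods. The method needs no bound on a norm of $g$ and no inflation factor.

The reason is that two errors cancel. Maximum likelihood shrinks the posterior by a factor $\sqrt n$, and replacing $S_n$ by $R_n$ restores this factor. We show that the exact quantiles of $S_n$, which $\Icx$ was meant to approximate, do not give a valid interval on the same class of functions. The cancellation also depends on the design, and fails for a space-filling one.

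Section~\ref{s2} presents the model and the two intervals. Section~\ref{s3} describes the designs and the estimates they satisfy. The main theorem and its optimality are in Section~\ref{s4}, and the negative results in Section~\ref{s5}. Section~\ref{s6} concludes. All proofs are in Section~\ref{s7}.

\section{Two credible intervals}\label{s2}

Throughout, $d\geq2$, $\X=[0,1]^d$, and $\PX$ has a density lying between two positive constants. We fix $\nu>1$ and set
\[
s=\nu+\frac d2,\qquad q=\frac{\nu}{d-1},\qquad r=q+\frac12=\frac{s-1/2}{d-1}.
\]
The norm of $H^s(\X)$ is written $\|\cdot\|$. This space embeds in the H\"older space $C^{1+\kappa}(\X)$ for some $\kappa\in(0,1)$.

\begin{defi}
For $a>d/2+1$, let $\G^a$ be the set of $g\in H^a(\X)$ whose failure boundary $\Gamma=\{g=T\}$ is nonempty and \emph{regular}: at each $x\in\Gamma$ there is a coordinate $j$ with $0<x_j<1$ and $\partial_jg(x)\neq0$.
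\end{defi}

Regularity means that $\nabla g$ does not vanish on $\Gamma$ and that $\Gamma$ meets the faces of the cube transversally, if at all. The set $\G^a$ is open in $H^a(\X)$.

\subsection{Kriging with estimated parameters}

The model has an unknown constant mean and covariance $\lambda^2k_\theta$. Here $k_\theta$ is the Mat\'ern correlation with spectral density proportional to $(1+\sum_j\theta_j^2\omega_j^2)^{-s}$, and the ranges $\theta$ belong to a compact set $\Theta\subset(0,\infty)^d$. The reproducing kernel Hilbert space of $k_\theta$ on $\X$ is $H^s(\X)$, with a norm equivalent to $\|\cdot\|$ uniformly in $\theta$ \cite{Wen}. Let $|f|_\theta$ be the distance from $f$ to the constants in that norm, and $\langle\cdot,\cdot\rangle_\theta$ the associated bilinear form.

For a design $D_n=\{x_1,\dots,x_n\}$, put
\[
\Z_n=\{f\in H^s(\X): f=0\text{ on }D_n\}.
\]
On $\Z_n$ we have $|f|_\theta\asymp\|f\|$, uniformly in $\theta$ and $D_n$. We use the standard variational description of ordinary Kriging. The Kriging mean $m_n$ is the interpolant of least seminorm, so $g-m_n$ is the orthogonal projection of $g$ on $\Z_n$. For $\lambda=1$, the Kriging covariance $k_n$ is the reproducing kernel of $(\Z_n,|\cdot|_\theta)$. The corresponding standard deviation and the maximum likelihood estimate of $\lambda$ are
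\begin{equation}\label{sig}
\sigma_n(x)=\sup\{f(x):f\in\Z_n,\ |f|_\theta\leq1\},\qquad \lambda_n=\frac{|m_n|_\theta}{\sqrt n}.
\end{equation}
The dependence on $\theta$ is left implicit. The posterior process $\xi_n$ is Gaussian, with mean $m_n$ and covariance $\lambda_n^2k_n$. With $\Phi$ and $\phi$ the standard normal distribution function and density, we define outside $D_n$
\[
t_n=\frac{m_n-T}{\lambda_n\sigma_n},\qquad p_n=\Phi(t_n),\qquad \tau_n=\min(p_n,1-p_n).
\]
Thus $p_n(x)=\mathbb{P}(\xi_n(x)>T)$, and $\tau_n(x)$ is the probability of misclassifying $x$.

\subsection{The posterior interval and the convex order interval}

Fix $\alpha\in(0,1)$. The exact posterior interval is formed from the quantiles of $S_n=p(\xi_n)$:
\[
\Ipost=\big[F_{S_n}^{-1}(\alpha/2),\ F_{S_n}^{-1}(1-\alpha/2)\big].
\]
The variable $R_n$ is the $\PX$-measure of the set where $p_n$ exceeds a level drawn uniformly in $[0,1]$. It is proved in \cite{BL} that $S_n\leq_{cx}R_n$, and hence that $\Ipost$ is contained in
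\begin{equation}\label{icx}
\Icx=\left[1-\int_\X\min\Big(1,\frac{1-p_n}{\alpha/2}\Big)d\PX\ ,\ \int_\X\min\Big(1,\frac{p_n}{\alpha/2}\Big)d\PX\right].
\end{equation}
This is the equal-tailed version used in the experiments of \cite{BL}. Since $g$ is fixed and the observations are exact, each of these intervals either contains $p(g)$ or does not.

\section{Sequential design of computer experiments}\label{s3}

\subsection{Sampling criteria}

For $x\notin D_n$, let $\E_{n,x}$ denote the posterior expectation over the result of an evaluation at $x$, with $\theta$ and $\lambda_n$ held fixed. The criteria $J_{R_n}$ of \cite{BL} and $J_{4,n}$ of \cite{B12} are
\[
J_{R_n}(x)=\E_{n,x}\big[\Var R_{n+1}\big],\qquad J_{4,n}(x)=\E_{n,x}\int_\X p_{n+1}(1-p_{n+1})\,d\PX .
\]
We treat together the three scores
\begin{equation}\label{scores}
G_n=\Var R_n-J_{R_n},\qquad G_n=\int_\X p_n(1-p_n)\,d\PX-J_{4,n},\qquad G_n=\sigma_n .
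\end{equation}
Let $\Gamma_n=\{x\notin D_n:m_n(x)=T\}$ be the estimated boundary.

\subsection{Admissible strategies}

Fix a quasi-uniform sequence $(\bar x_j)$ in $\X$. This means that its first $j$ terms are at least $cj^{-1/d}$ apart, and that every point of $\X$ is within $Cj^{-1/d}$ of one of them. Any initial design can be continued into such a sequence.

\begin{defi}\label{adm}
Fix $K\geq1$, $\gamma\in(0,1]$, $\eta_0\in(0,1)$, and one of the scores \eqref{scores}. A strategy is \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}
\item Certain steps, scheduled in advance and including the first, are \emph{exploration steps}. They evaluate the first $\bar x_j$ not yet in the design. For large $n$, their number among the first $n$ steps lies between $n^{\eta_0}$ and $n/4$.
\item The other steps are \emph{boundary steps}. They evaluate a new point $x_{n+1}$ such that
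\begin{equation}\label{rule}
\tau_n(x_{n+1})\geq n^{-K}\qquad\text{and}\qquad G_n(x_{n+1})\geq\gamma\sup_{\Gamma_n}G_n .
\end{equation}
Any new point is allowed if $\lambda_n=0$ or $\Gamma_n=\emptyset$.
\item The ranges $\theta_n\in\Theta$ used to choose $x_{n+1}$ depend arbitrarily on the data, but change at most $K$ times between steps $n$ and $2n$.
\end{enumerate}
\end{defi}

In particular, a boundary step may minimize $J_{R_n}$ over $\{\tau_n\geq n^{-K}\}$, and $\gamma<1$ allows an approximate minimization. Discarding candidates with small $\tau_n$ is in the spirit of the pruning used in \cite{B12}. Exploration steps are a usual precaution \cite{Bull}, and here their proportion may tend to zero.

\begin{rem}\label{eff}
The proofs use \eqref{rule} only for large $n$. For this reason they also cover the straddle criterion \cite{Bryan} and the criteria of \cite{Bichon,Ranjan}, maximized over the whole of $\X$ at the boundary steps. This is checked at the end of Section~\ref{pdesign}.
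\end{rem}

The next proposition measures what such a design can fail to see on the true boundary.

\begin{pro}\label{design}
Consider an admissible strategy and $g_0\in\G^s$. There are a neighbourhood $V$ of $g_0$ in $H^s(\X)$ and constants $n_0,C$ with the following property. If the strategy is applied to $g\in V$, then for all $n\geq n_0$ and $f\in\Z_n$,
\begin{equation}\label{two}
\sup_\Gamma|f|\leq Cn^{-q}\|f\|\qquad\text{and}\qquad\int_\Gamma|f|\leq Cn^{-q-1/2}\|f\|,
\end{equation}
where $\Gamma=\{g=T\}$ carries its surface measure.
\end{pro}

The extra factor $n^{-1/2}$ in the second inequality is essential below. The usual sampling inequalities \cite{NWW} do not give it directly, because the design points need neither lie on $\Gamma$ nor fill a neighbourhood of it at the required scale.

\section{Validity of the convex order interval}\label{s4}

\subsection{Main result}

\begin{thm}\label{valid}
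Let $d\geq2$, $\nu>1$, $\alpha\in(0,1)$ and $g_0\in\G^s$, and consider an admissible strategy. There are a neighbourhood $V$ of $g_0$ in $H^s(\X)$ and constants $n_0,c,C>0$ such that, for all $g\in V$ and all $n\geq n_0$,
\[
p(g)\in\Icx\qquad\text{and}\qquad cn^{-r}\leq|\Icx|\leq Cn^{-r}.
\]
This holds for every value $\theta\in\Theta$ used to compute the interval. Moreover, for each $g\in\G^s$,
\[
\PX\big(\{g>T\}\,\triangle\,\{m_n>T\}\big)=o(n^{-r}).
\]
\end{thm}

The interval may therefore use ranges fitted over $\Theta$ to all $n$ observations, by likelihood or by cross-validation. By a finite covering, the first assertion is uniform on compact subsets of $\G^s$. It also remains true under any stopping rule that stops after $n_0$. For $d=4$ and $\nu=3/2$, the values in the industrial study of \cite{BL}, the length for a single response is of order $1/n$.

\subsection{Optimality}

A \emph{deterministic method} chooses $n$ points one after another, as functions of the values already observed. It returns a closed interval $I_n(g)$ which depends only on these data.

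\begin{pro}\label{opt}
Let $g_0\in\G^s$ and let $V$ be a neighbourhood of $g_0$ in $H^s(\X)$. Suppose that, for all large $n$, a deterministic method satisfies $p(g)\in I_n(g)$ for every $g\in V$. Then $\liminf_n n^r|I_n(g_0)|>0$.
\end{pro}

The order of the length in Theorem~\ref{valid} is thus optimal at every $g_0\in\G^s$, even among methods that know $V$.

\subsection{Interpretation}

We shall see that $\Icx$ extends on each side of $p(m_n)$ by an amount of order $\lambda_n\int_\Gamma\sigma_n$. The standard deviations are added because $R_n$ makes all classification errors comonotonic. By \eqref{sig} and \eqref{two}, this amount is of order $|m_n|_\theta\,n^{-1/2}n^{-q}$.

The actual error is at most of order $\int_\Gamma|g-m_n|$, hence of order $\|g-m_n\|\,n^{-1/2}n^{-q}$. This time the factor $n^{-1/2}$ appears because the squared norm of $g-m_n$ is shared among about $n$ cells of $\Gamma$. The interval is therefore valid as soon as $\|g-m_n\|$ is a small enough fraction of $|m_n|_\theta$, a cone condition of the kind considered in \cite{Cones}. The two factors $n^{-1/2}$ agree only because the number of cells along $\Gamma$ is comparable to the total number of observations.

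\section{Limits}\label{s5}

In this section all choices, including those of $\theta$, are deterministic functions of the data. We first bound the length of the exact posterior interval.

\begin{pro}\label{post}
For an admissible strategy and every $g\in\G^s$, we have $|\Ipost|=O(n^{-r-1/2})$.
\end{pro}

Say that a sequence of intervals \emph{fails densely in $\G^a$} if the functions $g$ for which it misses $p(g)$ for infinitely many $n$ form a dense subset of $\G^a$, in the norm of $H^a(\X)$.

\begin{pro}\label{fail}
\begin{enumerate}
\item For an admissible strategy, $\Ipost$ fails densely in $\G^a$ whenever $s\leq a<s+(d-1)/2$. It still fails densely in $\G^s$ after dilation about its centre by any sequence of factors $o(\sqrt n)$.
\item For the space-filling design $x_n=\bar x_n$, the interval $\Icx$ fails densely in $\G^a$ whenever $s\leq a<s+1/2$.
\item For an admissible strategy, $\Icx$ fails densely in $\G^a$ whenever $d/2+1<a<s$.
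\end{enumerate}
\end{pro}

Thus Theorem~\ref{valid} becomes false if one replaces the convex order bounds by the exact quantiles, replaces the sequential design by a quasi-uniform one, or lowers the Sobolev exponent.

\section{Conclusion and perspectives}\label{s6}

The convex order was introduced in \cite{BL} to avoid computing a posterior distribution. For a fixed function in $\G^s$ and an admissible design, it also corrects the overconfidence of that distribution, and the resulting interval has the shortest order of length available to a deterministic method.

The result is asymptotic. The index $n_0$ depends on $g$ and is not estimated here, and the integrals in \eqref{icx} are taken to be exact. We have not treated the minimization of $J_{R_n}$ over the whole domain, since our proof of the second inequality in \eqref{two} uses the condition on $\tau_n$. Other natural questions concern an estimated regularity $\nu$, ranges updated at every design step, and the vector outputs met in \cite{BL}. Finally, Proposition~\ref{opt} does not apply to randomized methods that are allowed to fail with some probability.

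\section{Proofs}\label{s7}

\subsection{Preliminaries}\label{prel}

Fix $g_0\in\G^s$, and let $g$ range over a small ball $V$ centred at $g_0$. We always take $n$ large. The constants $c,C>0$, those implied by $\asymp$, and the meaning of ``large'' do not depend on $g\in V$, on $\theta\in\Theta$, or on the choices left to the strategy. This subsection uses only the lower bound on the number of exploration steps, so it also applies to the space-filling design.

\medskip\noindent$\rhd$ \textit{Local coordinates.}
Near a point of $\{g_0=T\}$, write $x=(y,v)$, where $v$ is the coordinate given by regularity. By compactness, a neighbourhood of $\{g_0=T\}$ in $\X$ is covered by finitely many small boxes $U=Q_U\times J_U\subset\X$, where $Q_U$ is a closed cube of dimension $d-1$ and $J_U\subset(0,1)$ is a closed interval. We can choose them, and $c_0>0$, so that every $u$ with $\|u-g_0\|_{C^1}\leq c_0$ has the following properties:
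\begin{itemize}
\item on each box, $c\leq|\partial_vu|\leq C$, and $\{u=T\}$ is the graph of a $C$-Lipschitz function $\psi_u$ from $Q_U$ to the middle half of $J_U$;
\item outside the boxes, $|u-T|\geq c$, and $u-T$ has the sign of $g_0-T$.
\end{itemize}
We call such functions $u$ \emph{close}. For two close functions,
\begin{equation}\label{sym}
|\psi_{u'}(y)-\psi_u(y)|\leq C|u'-u|(y,\psi_u(y)),\qquad
\PX(\{u>T\}\triangle\{u'>T\})\leq C\sum_U\int_{Q_U}|\psi_{u'}-\psi_u| .
\end{equation}
We take $V$ so small that $\|g-g_0\|_{C^1}\leq c_0/2$, and write $\psi=\psi_g$ and $\pi y=(y,\psi(y))$. For $f\geq0$, the surface integral is comparable to $\sum_U\int_{Q_U}f(\pi y)\,dy$. From now on $\int_\Gamma f$ denotes this sum.

\medskip\noindent$\rhd$ \textit{Two Sobolev estimates.}
The first rests on the classical argument for composition with Sobolev diffeomorphisms (see \cite{IKT}). The second is a norming set argument, as in \cite{NWW}.

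\begin{lem}\label{trace}
If the boxes and $V$ are small enough, then $\|f\circ\pi\|_{H^{s-1/2}(Q_U)}\leq C\|f\|$ for all $f\in H^s(\X)$.
\end{lem}

\begin{proof}
Extend all functions to $\mathbb{R}^d$ by a bounded linear extension operator. Let $\ell$ be the affine function tangent to $g_0-T$ at the point around which $U$ is built. Choose a cutoff $\chi$, equal to $1$ near this point, such that $\chi\cdot(g_0-T-\ell)$ has a small gradient, and take $U\subset\{\chi=1\}$. For $g\in V$, the function $\tilde g=\ell+\chi\cdot(g-T-\ell)$ satisfies $|\partial_v\tilde g|\geq c$ on $\mathbb{R}^d$. Hence $\Psi(y,v)=(y,\tilde g(y,v))$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb{R}^d$.

Since $s-1>d/2$, the space $H^{s-1}(\mathbb{R}^d)$ is an algebra, it is stable under smooth functions vanishing at $0$, and its elements are multipliers of $H^b$ for $0\leq b\leq s-1$. The bounds are uniform on bounded sets \cite{RS}. The entries of $(D\Psi)^{-1}$ are therefore constants plus elements of $H^{s-1}$, and they are bounded multipliers of these $H^b$.

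Composition with $\Psi^{-1}$ is bounded on $H^b$ for $0\leq b\leq1$, because $\Psi$ is bi-Lipschitz. The identity
\[
\nabla(f\circ\Psi^{-1})=\big((D\Psi)^{-\top}\nabla f\big)\circ\Psi^{-1}
\]
carries boundedness from $H^b$ to $H^{b+1}$ whenever $b\leq s-1$. So composition is bounded on $H^s$. Finally $f(\pi y)=f\circ\Psi^{-1}(y,0)$, and the trace theorem for a hyperplane concludes.
\end{proof}

For a cube $Q\subset\mathbb{R}^k$, let $[F]_Q$ be the Sobolev--Slobodeckij seminorm of order $\nu+k/2$ on $Q$. This order is $s-1/2$ when $k=d-1$. The quantity $[F]_Q^2$ is superadditive over cubes with disjoint interiors.

\begin{lem}\label{norming}
For each $L\geq1$ and all large integers $M$, there is a constant $C$ with the following property. Divide a cube $Q\subset\mathbb{R}^k$ of side $\ell$ into $M^k$ equal cells. If $Y\subset Q$ meets at least a proportion $1/(2L)$ of the cells, then for all $F\in H^{\nu+k/2}(Q)$,
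\[
\sup_Q|F|+\ell\sup_Q|\nabla F|\leq C\Big(\ell^\nu[F]_Q+\sup_Y|F|\Big).
\]
\end{lem}

\begin{proof}
By scaling, take $\ell=1$. Consider the polynomials $P$ of degree less than $\nu+k/2$ with $\sup_Q|P|=1$. They form a compact family, so there is $c>0$ such that $\{|P|\leq2c\}$ always has volume less than $1/(2L)$. For large $M$, each of them oscillates by at most $c$ on a cell. Hence $\sup_Y|P|\geq c$, and so $\|P\|_{C^1}\leq C\sup_Y|P|$ for all polynomials of that degree. By the Bramble--Hilbert lemma for real orders \cite{DS} and Sobolev embedding, one such polynomial satisfies $\|F-P\|_{C^1}\leq C[F]_Q$. The triangle inequality concludes.
\end{proof}

\noindent$\rhd$ \textit{First bounds on the Kriging model.}
A function $f\in\Z_n$ vanishes on a net of mesh $Cn^{-\eta_0/d}$, so $\|f\|_\infty\leq Cn^{-\eta_0/d}\|f\|$. Interpolating with the $C^{1+\kappa}$ norm gives $\eta>0$ such that
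\begin{equation}\label{delta}
\|f\|_{C^1}\leq C\delta_n\|f\|\quad\text{for } f\in\Z_n,\qquad\text{where }\delta_n=n^{-\eta}.
\end{equation}
By \eqref{sig}, the function $\sigma_n$ is bounded by $C\delta_n$ and is $C\delta_n$-Lipschitz. Since $|g-m_n|_\theta\leq|g|_\theta\leq C$, we have $|g-m_n|\leq C\sigma_n$ pointwise and $\|g-m_n\|_{C^1}\leq C\delta_n$. In particular $m_n$ is close, so its oscillation is bounded below. Thus $c\leq|m_n|_\theta\leq|g|_\theta$, that is,
\[
\lambda_n\asymp n^{-1/2}.
\]

A smooth bump of height $1$ and radius $\rho\leq\sqrt d$ has norm at most $C\rho^{-\nu}$. Therefore
\begin{equation}\label{hole}
\sigma_n(x)\geq c\operatorname{dist}(x,D_n)^\nu .
\end{equation}
Define
\[
\eps_n=\sup\Big\{\sup_\Gamma|f|:f\in\Z_n,\ \|f\|\leq1\Big\}\asymp\sup_\Gamma\sigma_n,\qquad W_n=\lambda_n\int_\Gamma\sigma_n .
\]
The sequence $\eps_n$ is nonincreasing. Divide one $Q_U$ into between $2n$ and $Cn$ equal cubes. At least half of them contain in their interior the $y$-coordinate of no design point. Applying \eqref{hole} over their central parts gives
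\begin{equation}\label{low}
\eps_n\geq c\int_\Gamma\sigma_n\geq cn^{-q},\qquad W_n\geq cn^{-r}.
\end{equation}

\begin{lem}\label{band}
The band $\B_n=\{|m_n-T|\leq\sigma_n\}$ is covered by the boxes, and in each box the following hold.
\begin{enumerate}
\item If $x=(y,v)\in\B_n$, then $|v-\psi(y)|\leq C\sigma_n(x)$ and $\frac12\sigma_n(\pi y)\leq\sigma_n(x)\leq2\sigma_n(\pi y)$.
\item Suppose that $\sigma_n(\pi y)>0$ and that $E\subset[-1/\lambda_n,1/\lambda_n]$ is a Borel set of length $|E|$. Then $\{v:t_n(y,v)\in E\}$ has length $\asymp|E|\lambda_n\sigma_n(\pi y)$.
\end{enumerate}
Consequently $\PX(t_n\in E)\asymp|E|\,W_n$ for such sets $E$.
\end{lem}

\begin{proof}
On $\B_n$ we have $|g-T|\leq C\sigma_n\leq C\delta_n$. This gives the covering and the bound on $|v-\psi(y)|$. Then $|\sigma_n(x)-\sigma_n(\pi y)|\leq C\delta_n\sigma_n(x)$, which proves the first point.

For a large constant $C_1$, the part of $\B_n$ above $y$ is thus interior to the segment $|v-\psi(y)|\leq C_1\sigma_n(\pi y)$. On this segment $\sigma_n\asymp\sigma_n(\pi y)$ and $|m_n-T|\leq C\sigma_n$. So $t_n$ is Lipschitz in $v$, and almost everywhere
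\[
\partial_vt_n=\frac{\partial_vm_n-(m_n-T)\,\partial_v\sigma_n/\sigma_n}{\lambda_n\sigma_n}
=\frac{\partial_vm_n+O(\delta_n)}{\lambda_n\sigma_n}.
\]
This derivative has constant sign and size $\asymp1/(\lambda_n\sigma_n(\pi y))$. Moreover, $t_n$ vanishes at $v=\psi_{m_n}(y)$, and $|t_n|>1/\lambda_n$ at both ends of the segment. The second point follows, and the last assertion is obtained by integrating in $y$.
\end{proof}

Outside $\B_n$ we have $|t_n|\geq c\sqrt n$. A function of $t_n$ with Gaussian decay is therefore $O(e^{-cn})$ there. By \eqref{low}, such terms are negligible against any fixed product of powers of $W_n$, $\eps_n$ and $\lambda_n$. In particular $\int e^{-bt_n^2}d\PX\asymp W_n$ for each fixed $b>0$.

\subsection{Proof of Proposition \ref{design}}\label{pdesign}

For $x\notin D_n$, put
\[
e_x=\frac{k_n(x,\cdot)}{\sigma_n(x)},\qquad \varrho_x=\frac{e_x}{\sigma_n},\qquad \mathcal{E}_n(x)=\int_\X e^{-t_n^2/10}\varrho_x^2\,d\PX .
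\]
Then $e_x$ is a unit vector of $(\Z_n,|\cdot|_\theta)$, and $\varrho_x(z)\in[-1,1]$ is the posterior correlation between $x$ and $z$. We show that every boundary step has a large value of $\mathcal{E}_n$, and then that these values have a small sum. This gives the first inequality of \eqref{two}, from which we derive the second.

\medskip\noindent$\rhd$ \textit{Step 1: a point of large variance is correlated with a whole patch.}
Suppose that $x\in\B_n$ and $\sigma_n(x)\geq c_1\eps_n$ for a fixed $c_1>0$. We claim that
\begin{equation}\label{patch}
A_x=\{|t_n|\leq1,\ \varrho_x\geq1/2\}\qquad\text{satisfies}\qquad \PX(A_x)\geq c\lambda_n\eps_n^{1+1/q}.
\end{equation}
Let $f\in\Z_n$ with $|f|_\theta\leq1$. Apply Lemma~\ref{norming} to $f\circ\pi$ on cubes of side $\eps_n^{1/\nu}$, with $Y=Q$. By Lemma~\ref{trace}, this shows that $f\circ\pi$ is $C\eps_n^{1-1/\nu}$-Lipschitz. The same then holds for $e_x\circ\pi$ and $\sigma_n\circ\pi$.

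Write $x=(y_0,v_0)$. Take $z=(y,v)$ in the same box, with $|y-y_0|\leq c_2\eps_n^{1/\nu}$ and $|t_n(z)|\leq1$. Move from $x$ to $\pi y_0$, then to $\pi y$, then to $z$. By Lemma~\ref{band}, the first and last moves have length at most $C\eps_n$. The functions $e_x$ and $\sigma_n$ both equal $\sigma_n(x)$ at the start, and vary along the way by at most $C(\delta_n+c_2)\eps_n$. For small $c_2$ this is at most $\sigma_n(x)/3$. Hence $\varrho_x(z)\geq1/2$ and $\sigma_n(\pi y)\geq c\eps_n$. The allowed values of $y$ have volume at least $c\eps_n^{1/q}$, so Lemma~\ref{band} gives \eqref{patch}.

\medskip\noindent$\rhd$ \textit{Step 2: every boundary step is efficient.}
We prove that at a boundary step
\begin{equation}\label{effic}
\mathcal{E}_n(x_{n+1})\geq c\lambda_n\eps_n^{1+1/q}.
\end{equation}
Since $\tau_n\leq e^{-t_n^2/2}$, condition \eqref{rule} gives
\begin{equation}\label{tlog}
|t_n(x_{n+1})|\leq\sqrt{2K\log n},\qquad\text{and so}\qquad x_{n+1}\in\B_n .
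\end{equation}
By Lemma~\ref{band}, some $x^*\in\Gamma_n$ has $\sigma_n(x^*)\geq c\eps_n$. For the score $G_n=\sigma_n$, Step~1 therefore applies to $x_{n+1}$ and gives \eqref{effic}.

For the other two scores, fix a candidate $x$ and abbreviate $t_z=t_n(z)$, $p_z=p_n(z)$, $\tau_z=\tau_n(z)$ and $\varrho_z=\varrho_x(z)$. An evaluation at $x$ changes $p_z$ into
\[
p'_z=\Phi(t'_z),\qquad t'_z=\frac{t_z+\varrho_zN}{\sqrt{1-\varrho_z^2}},
\]
where $N$ is one standard normal variable, and $t'_z=\pm\infty$ if $|\varrho_z|=1$. Expanding the indicator of a half-line in Hermite polynomials gives
\begin{equation}\label{herm}
\E p'_z=p_z,\qquad \operatorname{Cov}(p'_z,N)=\varrho_z\phi(t_z),\qquad \Var p'_z\leq\varrho_z^2\tau_z .
\end{equation}
The score associated with $J_{4,n}$ is $\int\Var p'_z\,\PX(dz)$. By \eqref{herm}, it lies between $c\PX(A_x)$ and $\mathcal{E}_n(x)$. Comparing $x_{n+1}$ with $x^*$ gives \eqref{effic}.

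Now consider $J_{R_n}$. From $\Var R_n=\iint\min(p_z,p_w)-(\int p_z)^2$, with all integrals taken against $\PX$, we obtain
\begin{equation}\label{gain}
G_n(x)=\iint\Delta(z,w)+\Var\int p'_z,\qquad \Delta(z,w)=\min(p_z,p_w)-\E\min(p'_z,p'_w).
\end{equation}
If $p_z\geq p_w$, then $\Delta(z,w)=\E(p'_w-p'_z)_+$. So only outcomes that reverse the order of the two probabilities contribute, and $0\leq\Delta(z,w)\leq\min(\tau_z,\tau_w)$. We shall show that
\begin{equation}\label{sandwich}
cW_n\PX(A_x)\leq G_n(x)\leq CW_n\mathcal{E}_n(x)+Ce^{-cn}.
\end{equation}
Using the lower bound at $x^*$ and the upper bound at $x_{n+1}$ then proves \eqref{effic}.

\smallskip
\textit{Upper bound in \eqref{sandwich}.} By \eqref{herm} and the inequalities of Minkowski and Cauchy--Schwarz,
\[
\Var\int p'_z\leq\Big(\int|\varrho_z|\sqrt{\tau_z}\Big)^2\leq\int\sqrt{\tau_z}\int\varrho_z^2\sqrt{\tau_z}\leq CW_n\mathcal{E}_n(x).
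\]
In the double integral, pairs with a point outside $\B_n$ contribute $O(e^{-cn})$. By symmetry, it is enough to prove for each $z$, with $\rho=|\varrho_z|$, that
\begin{equation}\label{inner}
\int_{\B_n\cap\{|\varrho_w|\leq\rho\}}\Delta(z,w)\,\PX(dw)\leq CW_n\rho^2e^{-t_z^2/10}.
\end{equation}
If $\rho\geq1/32$, this follows from $\Delta\leq\sqrt{\tau_z\tau_w}$. Otherwise $|t'_z-t_z|\leq2\rho(|N|+|t_z|)$, and likewise for $w$. When the order is reversed,
\[
|t_z-t_w|+|t'_z-t'_w|\leq2\rho\big(2|N|+2|t_z|+|t_z-t_w|\big).
\]
Hence $t_w$, $t'_z$ and $t'_w$ are all within $\Lambda=8\rho(|N|+|t_z|)$ of $t_z$. By Lemma~\ref{band}, the points $w\in\B_n$ concerned have measure at most $CW_n\Lambda$. The left side of \eqref{inner} is thus at most
\[
CW_n\,\E\Big[\Lambda^2\sup_{|u-t_z|\leq\Lambda}\phi(u)\Big].
\]
On $\{|N|\leq|t_z|\}$ we have $\Lambda\leq16\rho|t_z|\leq|t_z|/2$, so this event contributes at most $C\rho^2t_z^2e^{-t_z^2/8}$ to the expectation. Its complement contributes at most $C\rho^2\E[N^2;|N|>|t_z|]$. This proves \eqref{inner}.

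\smallskip
\textit{Lower bound in \eqref{sandwich}.} The measure $\mu(dz)=\phi(t_z)\PX(dz)$ has total mass $\asymp W_n$. Suppose first that $\int\varrho_z\,d\mu\geq\mu(\X)/8$. Then \eqref{herm} gives
\[
\Var\int p'_z\geq\Big(\int\varrho_z\,d\mu\Big)^2\geq cW_n^2\geq cW_n\PX(A_x),
\]
because $\PX(A_x)\leq\PX(|t_n|\leq1)\leq CW_n$.

Otherwise, since $\varrho_w\geq-1$, we have $\mu(\varrho_w\leq1/4)\geq\mu(\X)/10$. By Lemma~\ref{band}, there is a constant $C_2$ with $\mu(|t_w|>C_2)\leq\mu(\X)/20$. So the set $A'=\{\varrho_w\leq1/4,\ |t_w|\leq C_2\}$ satisfies $\PX(A')\geq cW_n$. Now $\Delta$ is a continuous function of $(t_z,\varrho_z,t_w,\varrho_w)$ on the compact set
\[
[-1,1]\times[1/2,1]\times[-C_2,C_2]\times[-1,1/4].
\]
It is strictly positive there, because $p'_z-p'_w$ has the sign of $N$ when $|N|$ is large. Thus $\Delta\geq c$ on $A_x\times A'$, and \eqref{gain} gives the lower bound.

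\medskip\noindent$\rhd$ \textit{Step 3: the uniform bound.}
Let $e_i$ denote the function $e_{x_{i+1}}$ computed from $D_i$ and $\theta_i$, and put
\[
H_i(y)=\sup_{v\neq\psi(y)}\frac{|e_i(y,v)-e_i(\pi y)|}{|v-\psi(y)|}.
\]
By Lemma~\ref{band}, at a point $(y,v)\in\B_i$ the squared correlation with $x_{i+1}$ is at most $C\big(e_i(\pi y)^2/\sigma_i(\pi y)^2+H_i(y)^2\big)$. We integrate in $v$ by the same lemma and use \eqref{effic}. At each boundary step this gives
\begin{equation}\label{onestep}
\eps_i^{1+1/q}\leq C\int_\Gamma\Big(\frac{e_i^2}{\sigma_i}+\eps_iH_i^2\Big).
\end{equation}

Consider a run of consecutive steps during which $\theta_i$ is constant. Each $e_i$ lies in $\Z_i$ and is orthogonal to $\Z_{i+1}$, so the $e_i$ are orthonormal and $e_i^2=\sigma_i^2-\sigma_{i+1}^2$. Hence $e_i^2/\sigma_i\leq2(\sigma_i-\sigma_{i+1})$, which telescopes. For the second term, the Cauchy--Schwarz inequality gives
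\[
H_i(y)^2\leq2|\partial_ve_i(\pi y)|^2+2\int_{J_U}\frac{|\partial_ve_i(y,v)-\partial_ve_i(\pi y)|^2}{|v-\psi(y)|}\,dv .
\]
On $H^s(\X)$, the functional $f\mapsto\partial_vf(\pi y)$ has norm at most $C$, and $f\mapsto\partial_vf(y,v)-\partial_vf(\pi y)$ has norm at most $C|v-\psi(y)|^\kappa$. Bessel's inequality then yields $\sum_iH_i(y)^2\leq C$ over the run.

Let $n=2^k$ be large. The indices $n/2\leq i<n$ form at most $K+1$ runs and include at least $n/4$ boundary steps. Summing \eqref{onestep}, we find
\[
n\,\eps_n^{1+1/q}\leq C\eps_{n/2}.
\]
The numbers $a_k=2^{kq}\eps_{2^k}$ therefore satisfy $a_k^{1+1/q}\leq Ca_{k-1}$, so they are bounded. By monotonicity $\eps_n\leq Cn^{-q}$ for all $n$, which is the first inequality in \eqref{two}.

\medskip\noindent$\rhd$ \textit{Step 4: the integral bound.}
We first control the distance from the design points to $\Gamma$. Set
\[
b_i=|\langle g,e_i\rangle_{\theta_i}|+\sqrt{\frac{\log i}{i}} .
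\]
We have $(g-m_i)(x_{i+1})=\langle g,e_i\rangle_{\theta_i}\,\sigma_i(x_{i+1})$. Together with \eqref{tlog}, this shows that a boundary step $x_{i+1}=(y,v)$ with $i$ large satisfies
\begin{equation}\label{offset}
|v-\psi(y)|\leq C|g(x_{i+1})-T|\leq Cb_i\,\sigma_i(x_{i+1}).
\end{equation}
There are $O(\log n)$ runs before step $n$, so Bessel's inequality gives
\begin{equation}\label{bsum}
b_i\leq C,\qquad\sum_{i<n}b_i^2\leq C\log^2n .
\end{equation}

Put $h=n^{-1/(d-1)}$, so that $h^\nu=n^{-q}$. By Step~3 and \eqref{hole}, every point of $\Gamma$ is within $C_0h$ of $D_n$. Choose an integer $L$ with $(L-1)\eta/3\geq q$, and then a large $M$ as in Lemma~\ref{norming}. Fix a box. Divide $Q_U$ into equal cubes $Q$ with side between $3MC_0h$ and $6MC_0h$, and each $Q$ into $M^{d-1}$ cells. For each cell, with centre $y$, select a design point within $C_0h$ of $\pi y$. It lies in $U$, above the interior of that cell.

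Call $Q$ \emph{exceptional} if one of its selected points is among the first $n^{1/3}$ points of the design. There are at most $n^{1/3}$ exceptional cubes. Let $Q$ be any other cube. Its selected points form a set of diameter $O(h)=o(n^{-1/d})$. The exploration points are among $\bar x_1,\dots,\bar x_n$, so at most one of them is selected above $Q$, and we discard it. Order the remaining points by time and split them into $L$ consecutive groups, each with at least $M^{d-1}/(2L)$ points. Lemma~\ref{norming} applies to the $y$-coordinates of each group.

Let $B_l$ be the largest value of $\sigma_i(x_{i+1})$ over the points $x_{i+1}$ of group $l$. Take $x_{i+1}$ in group $l+1$, and $f\in\Z_i$ with $\|f\|\leq1$. Then $f$ vanishes on group $l$. By \eqref{delta} and \eqref{offset}, we have $|f\circ\pi|\leq Cn^{-\eta/3}B_l$ at the $y$-coordinates of that group. Lemmas~\ref{trace} and~\ref{norming} bound $|f\circ\pi|$, and hence $\sigma_i\circ\pi$, on all of $Q$. With Lemma~\ref{band}, this gives
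\[
B_{l+1}\leq C\big(n^{-q}+n^{-\eta/3}B_l\big).
\]
Since $B_1\leq C$, our choice of $L$ yields $B_L\leq Cn^{-q}$.

Now let $f\in\Z_n$ and $F=f\circ\pi$. Let $b_Q$ be the largest $b_i$ in the last group above $Q$. Applying Lemma~\ref{norming} to that group, with \eqref{delta} and \eqref{offset}, we get
\[
\sup_Q|F|\leq Cn^{-q}\big([F]_Q+\delta_nb_Q\|f\|\big).
\]
On exceptional cubes we use $|F|\leq Cn^{-q}\|f\|$. There are at most $Cn$ cubes, each of volume at most $C/n$, and distinct cubes have distinct selected points. The Cauchy--Schwarz inequality, Lemma~\ref{trace} and \eqref{bsum} give
\[
\int_{Q_U}|F|\leq Cn^{-q}\Big(n^{-1/2}(1+\delta_n\log n)+n^{-2/3}\Big)\|f\|\leq Cn^{-q-1/2}\|f\| .
\]
Summing over the boxes completes the proof. \qed

\medskip\noindent$\rhd$ \textit{The criteria of Remark \ref{eff}.}
A maximizer of the straddle $1.96\lambda_n\sigma_n-|m_n-T|$ has $|t_n|\leq1.96$ and $\sigma_n\geq\sup_{\Gamma_n}\sigma_n$. The criteria of \cite{Bichon,Ranjan} have the form $(\lambda_n\sigma_n)^kw(t_n)$, where $k\in\{1,2\}$ and $w(t)=\E(b^k-|t+N|^k)_+$ for a fixed $b>0$. The function $w$ is maximal at $0$ and is $O(e^{-t^2/4})$. A maximizer again has $\sigma_n\geq\sup_{\Gamma_n}\sigma_n$. By \eqref{low} and Lemma~\ref{band}, it also has $w(t_n)\geq cn^{-kq}$, so $|t_n|=O(\sqrt{\log n})$. In each case \eqref{rule} holds for large $n$, with $G_n=\sigma_n$ and a suitable $K$.

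\subsection{Proof of Theorem \ref{valid}}

Since $\alpha/2<1/2$, formula \eqref{icx} can be written
\[
\Icx=[\,p(m_n)-L_n^-,\ p(m_n)+L_n^+\,],\qquad
L_n^\pm=\int_{\{\pm t_n<0\}}\min\Big(1,\frac{2\Phi(-|t_n|)}{\alpha}\Big)d\PX .
\]
Lemma~\ref{band} gives
\begin{equation}\label{half}
L_n^-\asymp L_n^+\asymp W_n ,
\end{equation}
with constants depending on $\alpha$. By \eqref{low} and Proposition~\ref{design}, we have $W_n\asymp n^{-r}$. This proves the statement on the length. Next, \eqref{sym} and Proposition~\ref{design} give
\begin{equation}\label{err}
|p(g)-p(m_n)|\leq\PX(\{g>T\}\triangle\{m_n>T\})\leq C\int_\Gamma|g-m_n|\leq Cn^{-r}\|g-m_n\| .
\end{equation}
So there is $c_*>0$ such that, for $g\in V$ and large $n$, the inequality $\|g-m_n\|\leq c_*$ implies $p(g)\in\Icx$.

Let $\omega_j(\theta)$ be the $|\cdot|_\theta$-norm of the projection of $g_0$ on the functions vanishing at $\bar x_1,\dots,\bar x_j$. These subspaces decrease to $\{0\}$, so $\omega_j(\theta)$ decreases to $0$. Also $\omega_j(\theta)^2$ equals $|g_0|_\theta^2$ minus the least squared seminorm of an interpolant. It is continuous in $\theta$, because the ratio of the spectral densities for $\theta'$ and $\theta$ tends uniformly to $1$ as $\theta'\to\theta$. By Dini's theorem, $\sup_\Theta\omega_j\to0$. After $j$ exploration steps,
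\[
\|g-m_n\|\leq C\|g-g_0\|+C\sup_\Theta\omega_j .
\]
Shrinking $V$ and taking $j$ large makes this at most $c_*$, which proves validity. For $g=g_0$, the same bound shows that $\|g-m_n\|\to0$. Since $g_0$ is arbitrary, \eqref{err} gives the last assertion. \qed

\subsection{Proof of Proposition \ref{opt}}

We use the classical device of hiding bumps between the evaluation points, as is done in \cite{BCGM} for Lipschitz functions.

\begin{lem}\label{bump}
Let $a>d/2+1$, $g\in\G^a$ and $C_1>0$. There is $c>0$ such that the following holds for all small $h$. If a finite set $D$ has at most $C_1h^{1-d}$ points within distance $h$ of $\Gamma$, then some $f\in C^\infty(\X)$ vanishes on $D$ and satisfies
\[
\|f\|_{H^a}\leq1,\qquad p(g+\rho f)-p(g)\geq c\rho\,h^{a-1/2}\quad\text{for all }0<\rho\leq1 .
\]
\end{lem}

\begin{proof}
For $b\in(0,1)$ there are at least $c(bh)^{1-d}$ disjoint balls of radius $bh$, centred on $\Gamma$ and contained in $\X$. Fix $b$ so small that $\lceil h^{1-d}\rceil$ of them avoid $D$. In each of these, place a rescaled copy of a fixed smooth nonnegative bump, equal to $c_1h^{a-1/2}$ on the concentric ball of half the radius. Let $f$ be the sum.

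For integers $k\geq0$ we have $\|f\|_{H^k}\leq C_kc_1h^{a-k}$. By interpolation, $\|f\|_{H^a}\leq1$ for small $c_1$. In each inner ball, the points with $T-\rho c_1h^{a-1/2}<g\leq T$ enter the failure set, and no point of $\X$ leaves it. Since $\Gamma$ is regular and $h^{a-1/2}=o(h)$, these points have volume at least $c\rho h^{a-1/2}h^{d-1}$ in each ball. Summing over the balls proves the lemma.
\end{proof}

Apply the lemma to $g_0$, with $a=s$ and $h=n^{-1/(d-1)}$, taking for $D$ the $n$ points that the method evaluates on $g_0$. For a small fixed $\rho$, the function $g_0+\rho f$ belongs to $V$ and produces the same data as $g_0$. So $I_n(g_0)$ contains both failure probabilities, and its length is at least $c\rho n^{-r}$. \qed

\subsection{Proof of Proposition \ref{post}}

Write $\xi_n=m_n+\lambda_n\zeta_n$, where $\zeta_n$ is centred Gaussian with Cameron--Martin space $(\Z_n,|\cdot|_\theta)$. Its covariance is dominated by a fixed multiple of a Mat\'ern covariance with regularity $\nu>1$, whose paths are $C^1$. Anderson's inequality gives $\E\|\zeta_n\|_{C^1}\leq C$. Moreover, by Proposition~\ref{design},
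\[
\E\int_\Gamma|\xi_n-g|\leq\int_\Gamma|m_n-g|+W_n\leq Cn^{-r}.
\]
For a large constant $C_1$ and all large $n$, the set
\[
\mathcal{C}=\Big\{u\text{ close}:\int_\Gamma|u-g|\leq C_1n^{-r}\Big\}
\]
therefore has posterior probability at least $1-\alpha/4$. Suppose that $u$ and $u+f$ belong to $\mathcal{C}$, with $f\in\Z_n$. By \eqref{sym}, \eqref{delta} and Proposition~\ref{design},
\begin{align}\label{lip}
|p(u+f)-p(u)|&\leq C\sum_U\int_{Q_U}|f(y,\psi_u(y))|\,dy\nonumber\\
&\leq C\int_\Gamma|f|+C\delta_n\|f\|\int_\Gamma|u-g|\leq Cn^{-r}\|f\| .
\end{align}

Let $\Ipost=[q_-,q_+]$. The sets $A_-=\mathcal{C}\cap\{p\leq q_-\}$ and $A_+=\mathcal{C}\cap\{p\geq q_+\}$ each have probability at least $\alpha/4$. By the Gaussian isoperimetric inequality \cite{Borell}, the set $A_-+\{f\in\Z_n:|f|_\theta\leq R\lambda_n\}$ has inner probability at least $\Phi(\Phi^{-1}(\alpha/4)+R)$. For some $R$ depending only on $\alpha$, this exceeds $1-\alpha/4$, so the set meets $A_+$. Then \eqref{lip} gives $q_+-q_-\leq CR\lambda_nn^{-r}\leq Cn^{-r-1/2}$. \qed

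\subsection{Proof of Proposition \ref{fail}}

Let $I_n$ be the interval under consideration. Put $h_n=n^{-1/(d-1)}$ in cases 1 and 3, and $h_n=n^{-1/d}$ in case 2. In all cases the design has $O(h_n^{1-d})$ points within distance $h_n$ of a regular boundary, so Lemma~\ref{bump} applies. We first check that
\begin{equation}\label{short}
|I_n(g)|=o\big(h_n^{a-1/2}\big)\qquad\text{for every }g\in\G^a\cap C^\infty(\X).
\end{equation}
Such a function belongs to $\G^s$. In case 1, Proposition~\ref{post} gives the length $O(n^{-1/2}h_n^{s-1/2})$, and $n^{-1/2}=h_n^{(d-1)/2}$. This yields \eqref{short} for both assertions. In case 3, Theorem~\ref{valid} gives the length $O(h_n^{s-1/2})$. In case 2, Lemma~\ref{norming} with $k=d$ gives $\sigma_n\leq Ch_n^\nu$ on $\X$. Estimate \eqref{half} rests only on Section~\ref{prel}, so the length is $O(n^{-1/2}h_n^\nu)=O(h_n^s)$.

Take a nonempty open subset of $\G^a$, and in it a closed ball $\mathcal{O}_1$ with a smooth centre $g_1$. We construct nested closed balls $\mathcal{O}_k$, with smooth centres $g_k$ and radii $2\rho_k\leq2^{-k}$, and integers $n_1<n_2<\cdots$.

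Given $\mathcal{O}_k$, use \eqref{short} and Lemma~\ref{bump} to find $n_k$ and a smooth $f_k$ with $\|f_k\|_{H^a}\leq1$, vanishing at the first $n_k$ design points of $g_k$, such that
\[
p(g_k+\rho_kf_k)-p(g_k)>|I_{n_k}(g_k)| .
\]
One of $g_k$ and $g_k+\rho_kf_k$ has its failure probability outside $I_{n_k}(g_k)$. Call it $g_{k+1}$. By \eqref{sym}, $p$ is continuous on $\G^a$. We can therefore choose $\mathcal{O}_{k+1}\subset\mathcal{O}_k$, centred at $g_{k+1}$, on which $p$ avoids $I_{n_k}(g_k)$.

The functions $g_k$ converge in $H^a$, hence uniformly, to some $g\in\bigcap_k\mathcal{O}_k$. By induction, every $g_l$ with $l\geq k$ produces the same first $n_k$ points and values as $g_k$, and so does $g$. Hence $I_{n_k}(g)=I_{n_k}(g_k)$, and this interval misses $p(g)$ for every $k$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABM} Y.~Auffray, P.~Barbillon and J.-M.~Marin. Bounding rare event probabilities in computer experiments. \emph{Comput. Statist. Data Anal.}, 80, 2014.
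\bibitem{BCG} F.~Bachoc, T.~Cesari and S.~Gerchinovitz. The sample complexity of level set approximation. \emph{AISTATS}, 2021.
\bibitem{BBG} J.~Bect, F.~Bachoc and D.~Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli}, 25, 2019.
\bibitem{B12} J.~Bect, D.~Ginsbourger, L.~Li, V.~Picheny and E.~Vazquez. Sequential design of computer experiments for the estimation of a probability of failure. \emph{Stat. Comput.}, 22, 2012.
\bibitem{BCGM} L.~Bernard, A.~Cohen, A.~Guyader and F.~Malrieu. Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369, 2021.
\bibitem{BL} L.~Bernard and P.~Leduc. Estimating a probability of failure with the convex order in computer experiments. arXiv:1907.01781, 2019.
\bibitem{Bichon} B.~Bichon, M.~Eldred, L.~Swiler, S.~Mahadevan and J.~McFarland. Efficient global reliability analysis for nonlinear implicit performance functions. \emph{AIAA J.}, 46, 2008.
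\bibitem{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30, 1975.
\bibitem{Bryan} B.~Bryan et al. Active learning for identifying function threshold boundaries. \emph{NIPS}, 2005.
\bibitem{Bull} A.~Bull. Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem{Cones} N.~Clancy, Y.~Ding, C.~Hamilton, F.~Hickernell and Y.~Zhang. The cost of deterministic, adaptive, automatic algorithms: cones, not balls. \emph{J. Complexity}, 30, 2014.
\bibitem{DS} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
\bibitem{IKT} H.~Inci, T.~Kappeler and P.~Topalov. On the regularity of the composition of diffeomorphisms. \emph{Mem. Amer. Math. Soc.}, 226, 2013.
\bibitem{JCM} E.~Jaber, V.~Chabridon and M.~Mougeot. AK-MCS-C2: Active Kriging Monte Carlo Simulation method with conformal certification for failure probability estimation. arXiv:2606.20191, 2026.
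\bibitem{Kar} T.~Karvonen, G.~Wynne, F.~Tronarp, C.~Oates and S.~S\"arkk\"a. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 8, 2020.
\bibitem{NWW} F.~Narcowich, J.~Ward and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74, 2005.
\bibitem{Oger} J.~Oger, P.~Leduc and E.~Lesigne. A random field model and decision support in industrial production. \emph{J. SFdS}, 156, 2015.
\bibitem{Ranjan} P.~Ranjan, D.~Bingham and G.~Michailidis. Sequential experiment design for contour estimation from complex computer codes. \emph{Technometrics}, 50, 2008.
\bibitem{RS} T.~Runst and W.~Sickel. \emph{Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations}. De Gruyter, 1996.
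\bibitem{SR} A.~Sorokin and V.~Rao. Credible intervals for probability of failure with Gaussian processes. arXiv:2311.07733, 2023.
\bibitem{SVZ} B.~Szab\'o, A.~van der Vaart and J.~van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. \emph{Ann. Statist.}, 43, 2015.
\bibitem{Wang} W.~Wang. On the inference of applying Gaussian process modeling to a deterministic function. arXiv:2002.01381, 2020.
\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
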